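\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A Short Proof of Flocking with Memory]{A Short Proof of Exponential Consensus and Flocking under Exponentially Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{34K20, 34K25, 45J05, 45M05, 92D25.}
\keywords{Consensus, Flocking, Volterra equations, Lyapunov functionals.}

\begin{document}

\begin{abstract}
We give a short proof of the theorems of Pignotti and Wang on unconditional exponential consensus and flocking in multi-agent systems with infinite memory. As in their work, the memory kernels are symmetric, decrease to zero, and satisfy $g_{ik}''+\delta g_{ik}'\ge0$ for some $\delta>0$. After a weighted integral of the past is subtracted from the state, the memory term disappears from its derivative. The squared norm of this corrected state, added to a multiple of the usual energy, is a strict Lyapunov functional, and only one error term has to be estimated. The same computation treats first-order and second-order models, with or without instantaneous interaction. It needs only a connected memory graph and a bounded nonnegative communication function.
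\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Hegselmann--Krause model \cite{HK} and the Cucker--Smale model \cite{CS} describe agents that move their opinions or velocities toward those of the others. The strength of the interaction decreases with the distance. If it decreases quickly, a Cucker--Smale group may scatter before its velocities agree, so flocking holds only for suitable initial data \cite{CS,HL}.

Pignotti and Wang \cite{PW} showed that this restriction disappears when the agents also respond to their past disagreements. They studied four models for $N$ agents in $\R^n$, whose numbering we keep.

\medskip
\noindent\textbf{Models I and II (First-Order Dynamics):}
\begin{equation}\label{eq:first}
\begin{aligned}
\dot x_i(t)&=\sum_{k\ne i}\psi(\|x_i(t)-x_k(t)\|)\bigl(x_k(t)-x_i(t)\bigr)\\
&\quad+\sum_{k\ne i}\int_0^\infty g_{ik}(s)\bigl(x_k(t-s)-x_i(t-s)\bigr)\,ds.
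\end{aligned}
\end{equation}
The datum is a bounded continuous history $x=x^{in}$ on $(-\infty,0]$.

\medskip
\noindent\textbf{Models III and IV (Second-Order Dynamics):}
\begin{equation}\label{eq:second}
\begin{aligned}
\dot x_i(t)&=v_i(t),\\
\dot v_i(t)&=\sum_{k\ne i}\psi(\|x_i(t)-x_k(t)\|)\bigl(v_k(t)-v_i(t)\bigr)\\
&\quad+\sum_{k\ne i}\int_0^\infty g_{ik}(s)\bigl(v_k(t-s)-v_i(t-s)\bigr)\,ds.
\end{aligned}
\end{equation}
The data are $x(0)=x^0$ and a bounded continuous history $v=v^{in}$ on $(-\infty,0]$. Models I and III are the pure memory cases $\psi\equiv0$.

\medskip
The main results of \cite{PW}, Theorems 3.3--3.6 there, give exponential consensus for \eqref{eq:first} and exponential flocking for \eqref{eq:second} for all initial data. The kernels are assumed to be symmetric, to couple every pair of agents, to decrease to zero, and to satisfy $g_{ik}''+\delta g_{ik}'\ge0$. In Models II and IV, $\psi$ is positive, non-increasing and Lipschitz. Our purpose is to prove all four theorems by one simpler argument.

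For a single scalar kernel multiplying a fixed positive operator, exponential decay is known under weaker conditions on the kernel. See Conti, Dell'Oro and Pata \cite{CDP} for pure memory and a bounded operator, and Mainini and Mola \cite{MM} for an additional constant instantaneous term. These settings do not contain \eqref{eq:second}, where the kernels vary from pair to pair and the instantaneous term depends on the solution. Haskovec and Markou \cite{HM} study flocking for a different model with distributed delays, in which the weights depend on past positions. For \eqref{eq:second}, the only earlier proof we know is that of \cite{PW}.

The difficulty is that the natural energy need not dissipate the present state. After the mean is removed, each model takes the form
\[
\dot u(t)=-A(t)u(t)-m(t),\qquad m(t)=\int_0^\infty G(s)u(t-s)\,ds,
\]
where $A(t)$ and $G(s)$ are graph Laplacians and $A(t)$ may vanish. In \cite{PW} the energy is perturbed by a small multiple of $-\ip{u}{m}$. For Model IV, the derivative of this multiplier contains three error terms, each with its own estimate. Two parameters are then tuned, and the perturbed energy has to be shown to remain coercive. Our proof consists instead of the following steps.

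\begin{enumerate}
\item[(i)] \textbf{The energy.} The usual energy $E=\|u\|^2+H$, in which $H\ge0$ measures the history, satisfies $\dot E\le-\delta H$.

\item[(ii)] \textbf{The corrected state.} With $K=\int_0^\infty G(s)\,ds$, which is positive definite, the vector
\[
z(t)=u(t)-\int_0^\infty G(s)\int_{t-s}^t u(r)\,dr\,ds
\]
satisfies $\dot z=-(A+K)u$. Expanding a square gives
\[
\frac{d}{dt}\|z\|^2\le-\kappa_-\bigl(\|z\|^2+\|u\|^2\bigr)+\mathrm{const}\cdot H,\qquad \kappa_->0.
\]

\item[(iii)] \textbf{The sum.} Hence $\|z\|^2+cE$ decays exponentially for large $c$.
\end{enumerate}

This functional is a sum of nonnegative terms, so coercivity needs no proof. The instantaneous interaction simply adds to $K$, so it produces no separate cross term and no separate case.

Both ingredients are classical. Energies of this type appear in Levin \cite{Levin} and Dafermos \cite{Dafermos}, and step (i) is the energy computation of \cite{PW} in matrix notation. Writing a memory term as an instantaneous term plus an exact derivative is a standard way to build Lyapunov functionals for Volterra equations; see Burton and Mahfoud \cite{BM}. In control theory it is called a model transformation \cite{GKC}. Used alone, it typically leads to a smallness condition on the kernel or the delay. Our contribution is the observation that, for these models, its error term is bounded by the dissipation in (i), so that no smallness is needed. No result from the papers cited above is used in our proofs.

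Section \ref{sec:pre} fixes the assumptions and reduces the models to one equation. Section \ref{sec:main} states the results. Section \ref{sec:wp} records the standard existence argument for completeness. The main proof is in Section \ref{sec:decay}, and Section \ref{sec:proofs} deduces consensus and flocking. Section \ref{sec:conclusion} contains closing comments.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notation.} Let $N\ge2$, $[N]=\{1,\dots,N\}$ and $\R_+=[0,\infty)$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\R^n$ and on $(\R^n)^N$. Inequalities between symmetric operators refer to their quadratic forms. The diameters are
\[
X_{\max}(t)=\max_{i,k}\|x_i(t)-x_k(t)\|,\qquad V_{\max}(t)=\max_{i,k}\|v_i(t)-v_k(t)\|.
\]

\begin{assumption}[Communication Function]\label{as:psi}
The function $\psi:\R_+\to\R_+$ is bounded and Lipschitz continuous. We set $\bar\psi=\sup\psi$ and allow $\psi\equiv0$.
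\end{assumption}

\begin{assumption}[Memory Kernels]\label{as:g}
\leavevmode
\begin{enumerate}
\item[(i)] For $i\ne k$, the kernel $g_{ik}=g_{ki}\in C^2(\R_+)$ is non-increasing and tends to zero at infinity. There is $\delta>0$ such that all the functions $\mu_{ik}=-g_{ik}'$ satisfy $\mu_{ik}'\le-\delta\mu_{ik}$.
\item[(ii)] The \emph{memory graph} on $[N]$, whose edges are the pairs with $g_{ik}(0)>0$, is connected.
\end{enumerate}
\end{assumption}

The hypotheses of \cite{PW} imply both assumptions: there $\bar\psi=\psi(0)$ and the memory graph is complete. The Lipschitz condition on $\psi$ serves only for well-posedness.

\begin{remark}
Assumption \ref{as:g}(i) gives $\mu_{ik}(r)\le\mu_{ik}(s)e^{-\delta(r-s)}$ for $r\ge s$. Since $g_{ik}(s)=\int_s^\infty\mu_{ik}(r)\,dr$, it follows that
\begin{equation}\label{eq:kernel}
0\le\delta g_{ik}(s)\le\mu_{ik}(s)\le\mu_{ik}(0)e^{-\delta s}.
\end{equation}
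\end{remark}

\begin{definition}
A solution of \eqref{eq:first} reaches \textbf{exponential consensus} if $X_{\max}$ decays exponentially. A solution of \eqref{eq:second} exhibits \textbf{exponential flocking} if $V_{\max}$ decays exponentially and $X_{\max}$ is bounded on $\R_+$.
\end{definition}

We now put the models in matrix form. For symmetric real weights $a_{ik}$, the graph Laplacian $L[a_{ik}]$ is the symmetric operator on $(\R^n)^N$ given by
\begin{equation}\label{eq:lap}
(L[a_{ik}]w)_i=\sum_{k\ne i}a_{ik}(w_i-w_k),\qquad
\ip{L[a_{ik}]w}{w}=\sum_{i<k}a_{ik}\|w_i-w_k\|^2.
\end{equation}
It commutes with the orthogonal projection $P$ onto $\Z=\{w:\sum_iw_i=0\}$, which subtracts the mean from each component. On $\Z$ we have $L[1]=NI$. Along a solution, set
\begin{gather*}
A(t)=L\bigl[\psi(\|x_i(t)-x_k(t)\|)\bigr],\qquad G(s)=L[g_{ik}(s)],\\
M(s)=-G'(s)=L[\mu_{ik}(s)],\qquad K=\int_0^\infty G(s)\,ds.
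\end{gather*}
Let $\kappa_-$ and $\kappa_+$ be the least and greatest eigenvalues of $K$ on $\Z$. If $\ip{Kw}{w}=0$, then $w_i=w_k$ along every edge of the memory graph. Connectedness therefore gives $\kappa_->0$. By \eqref{eq:lap}, inequalities between weights pass to their Laplacians. Thus, on $\Z$,
\begin{equation}\label{eq:ops}
0\le A(t)\le N\bar\psi I,\qquad 0\le\delta G(s)\le M(s),\qquad M'(s)\le-\delta M(s).
\end{equation}

Write $w=x$ for \eqref{eq:first} and $w=v$ for \eqref{eq:second}. In both cases
\begin{equation}\label{eq:w}
\dot w(t)=-A(t)w(t)-\int_0^\infty G(s)w(t-s)\,ds,\qquad t\ge0.
\end{equation}
The fluctuation $u(t)=Pw(t)\in\Z$, defined for negative times as well, then satisfies
\begin{equation}\label{eq:u}
\dot u(t)=-A(t)u(t)-m(t),\qquad m(t)=\int_0^\infty G(s)u(t-s)\,ds,\qquad t\ge0.
\end{equation}

\section{Description of the Results}\label{sec:main}

We use the following constants, none of which depends on the initial data:
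\begin{equation}\label{eq:const}
\beta=N\bar\psi+\kappa_+,\qquad c=1+\frac{\kappa_+}{\delta}+\frac{\beta\kappa_+}{\delta^2},\qquad \gamma=\frac{\kappa_-}{c}>0.
\end{equation}

\subsection{Global Well-Posedness}
The first statement corresponds to \cite[Theorems 3.1 and 3.2]{PW}.

\begin{theorem}\label{thm:wp}
Under Assumptions \ref{as:psi} and \ref{as:g}, each of the systems \eqref{eq:first} and \eqref{eq:second} has exactly one solution of class $C^1$ on $\R_+$ for every bounded continuous history and, in the case of \eqref{eq:second}, every $x^0$.
\end{theorem}

\subsection{Consensus for First-Order Systems}
The next theorem contains \cite[Theorems 3.3 and 3.4]{PW}.

\begin{theorem}[Unconditional Consensus for Models I and II]\label{thm:consensus}
Under Assumptions \ref{as:psi} and \ref{as:g}, for every bounded continuous history $x^{in}$ there is $C>0$ such that the solution of \eqref{eq:first} satisfies
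\[
X_{\max}(t)\le Ce^{-\gamma t/2},\qquad t\ge0.
\]
\end{theorem}

\subsection{Flocking for Second-Order Systems}
The last theorem contains \cite[Theorems 3.5 and 3.6]{PW}.

\begin{theorem}[Unconditional Flocking for Models III and IV]\label{thm:flocking}
Under Assumptions \ref{as:psi} and \ref{as:g}, for every $x^0$ and every bounded continuous history $v^{in}$ there is $C>0$ such that the solution of \eqref{eq:second} satisfies
\[
V_{\max}(t)\le Ce^{-\gamma t/2},\qquad X_{\max}(t)\le X_{\max}(0)+\frac{2C}{\gamma},\qquad t\ge0.
\]
\end{theorem}

The proofs also cover histories that are only bounded and measurable; see Remark \ref{rem:measurable}.

\begin{remark}
Connectedness cannot be dropped. If $\psi\equiv0$, any $w$ that is constant in time and on each component of the memory graph solves \eqref{eq:w}.
\end{remark}

\begin{remark}
The theorems of \cite{PW} assert the existence of a positive rate, and we have not optimized $\gamma$. For a complete graph with identical fixed kernels, $\gamma$ is of order $1/N$, whereas the parameters in the proof of \cite{PW} can be chosen to give a rate bounded below in $N$. Our gain is in simplicity, and we claim no better rate.
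\end{remark}

\section{Global Well-Posedness}\label{sec:wp}

This section is independent of the decay argument.

\begin{proof}[Proof of Theorem \ref{thm:wp}]
Fix $T>0$, and put $W=\sup_{t\le0}\|w(t)\|$ and $\ell=N\bar\psi+\int_0^\infty\|G(s)\|\,ds$. For a solution of \eqref{eq:w} on $[0,T]$, the function $S(t)=\sup_{r\le t}\|w(r)\|$ satisfies $S(t)\le W+\ell\int_0^tS(r)\,dr$. Hence $S(T)\le We^{\ell T}$.

Let $\pi$ be the projection onto the closed ball of radius $1+We^{\ell T}$ about the origin, and replace $A(t)w$ by $A(t)\pi(w)$ in \eqref{eq:w}. Since $\|\pi(w)\|\le\|w\|$, the modified system obeys the same bound. The two systems therefore have the same solutions on $[0,T]$.

Both $\pi$ and the map $x\mapsto L[\psi(\|x_i-x_k\|)]$ are bounded and Lipschitz. With the history fixed, the modified right-hand side at time $t$ is thus globally Lipschitz in the unknown, $x$ or $(x,v)$, for the supremum norm on $[0,t]$, uniformly in $t\le T$. Picard iteration gives a unique solution on $[0,T]$. It is $C^1$ because the right-hand side is continuous in $t$. As $T$ is arbitrary, the theorem follows.
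\end{proof}

\section{Exponential Decay of the Fluctuation}\label{sec:decay}

\begin{lemma}\label{lem:decay}
Under Assumptions \ref{as:psi} and \ref{as:g}, let $u$ be the fluctuation of a solution given by Theorem \ref{thm:wp}. There is $C_0>0$ such that $\|u(t)\|^2\le C_0e^{-\gamma t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Dafermos' history variable $\eta=\eta(t,s)=\int_{t-s}^tu(r)\,dr$ satisfies
\begin{equation}\label{eq:eta}
\eta(t,0)=0,\qquad \partial_s\eta=u(t-s),\qquad \partial_t\eta=u(t)-\partial_s\eta.
\end{equation}
For $t$ in a bounded interval, both derivatives are bounded and $\eta=O(s)$, while $G$ and $M$ are $O(e^{-\delta s})$ by \eqref{eq:kernel}. We may therefore differentiate under the integrals below, and integration by parts in $s$ leaves no boundary terms.

\smallskip
\noindent\textit{Step 1: The energy.} Set
\[
H(t)=\int_0^\infty\ip{M\eta}{\eta}\,ds\ge0,\qquad E=\|u\|^2+H.
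\]
Integration by parts gives $m=\int_0^\infty G\,\partial_s\eta\,ds=\int_0^\infty M\eta\,ds$. By \eqref{eq:eta}, a second integration by parts, and \eqref{eq:ops},
\[
\dot H=2\int_0^\infty\ip{M\eta}{u(t)-\partial_s\eta}\,ds
=2\ip{m}{u}+\int_0^\infty\ip{M'\eta}{\eta}\,ds\le2\ip{m}{u}-\delta H.
\]
Since $A\ge0$, equation \eqref{eq:u} gives $\frac{d}{dt}\|u\|^2\le-2\ip{m}{u}$. Therefore
\begin{equation}\label{eq:E}
\dot E\le-\delta H.
\end{equation}

\smallskip
\noindent\textit{Step 2: The corrected state.} Set
\[
q(t)=\int_0^\infty G\eta\,ds,\qquad z=u-q,\qquad B(t)=A(t)+K.
\]
By \eqref{eq:eta}, $\dot q=Ku-m$. Subtracting this from \eqref{eq:u} gives $\dot z=-Bu$. As $B$ is symmetric and $q=u-z$,
\[
\frac{d}{dt}\|z\|^2=-2\ip{Bu}{z}=-\ip{Bz}{z}-\ip{Bu}{u}+\ip{Bq}{q}.
\]
To bound the last term, we use the Cauchy--Schwarz inequality and $0\le\delta G\le M$:
\[
\|q\|^4=\Bigl(\int_0^\infty\ip{G\eta}{q}\,ds\Bigr)^2
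\le\ip{Kq}{q}\int_0^\infty\ip{G\eta}{\eta}\,ds\le\kappa_+\|q\|^2\,\frac{H}{\delta}.
\]
Thus $\|q\|^2\le\kappa_+H/\delta$. Since $\kappa_-I\le B\le\beta I$ on $\Z$, we obtain
\begin{equation}\label{eq:z}
\frac{d}{dt}\|z\|^2\le-\kappa_-\bigl(\|z\|^2+\|u\|^2\bigr)+\frac{\beta\kappa_+}{\delta}H.
\end{equation}

\smallskip
\noindent\textit{Step 3: The sum.} Let $F=\|z\|^2+cE$. By \eqref{eq:const}, $c\ge1$ and $c\delta-\beta\kappa_+/\delta\ge\kappa_-$. Adding $c$ times \eqref{eq:E} to \eqref{eq:z} gives
\[
\dot F\le-\kappa_-\bigl(\|z\|^2+\|u\|^2+H\bigr)\le-\gamma F.
\]
Hence $\|u(t)\|^2\le F(t)\le F(0)e^{-\gamma t}$.
\end{proof}

\begin{remark}[Measurable Histories]\label{rem:measurable}
Suppose that the history is only bounded and measurable, with its value at $0$ prescribed. The memory term $\int_{-\infty}^tG(t-r)w(r)\,dr$ is still continuous in $t$, so Section \ref{sec:wp} is unchanged. For bounded $t$, the function $\eta$ is Lipschitz in both variables, and for each $t>0$ the identities \eqref{eq:eta} hold for almost every $s$. By dominated convergence, $q$ and $H$ are continuous on $\R_+$ and differentiable for $t>0$, with the same formulas. The proof above then applies as written.
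\end{remark}

The next two remarks are not needed for the theorems.

\begin{remark}[Decay of the Energy]
The bound on $q$ gives $\|z\|^2\le(1+\kappa_+/\delta)E\le cE$. Hence $cE\le F\le2cE$, and
\[
E(t)\le2E(0)e^{-\gamma t}.
\]
As $E$ is twice the energy of \cite{PW} in the zero-mean frame, we also recover the exponential decay of that energy.
\end{remark}

\begin{remark}[Meaning of the Corrected State]
In Model III we have $\dot z=-Ku$ and $\frac{d}{dt}Px=u$, so $z+KPx$ is conserved. Since $z\to0$, the centered positions $Px(t)$ converge to $x^\infty=Px^0+K^{-1}z(0)$, with the inverse taken on $\Z$. Thus $z=K(x^\infty-Px)$ measures how far the flock is from its final shape.
\end{remark}

\section{Exponential Consensus and Flocking}\label{sec:proofs}

For $i\ne k$, Lemma \ref{lem:decay} gives
\begin{equation}\label{eq:diam}
\|w_i(t)-w_k(t)\|=\|u_i(t)-u_k(t)\|\le\sqrt2\,\|u(t)\|\le Ce^{-\gamma t/2},\qquad C=\sqrt{2C_0}.
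\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:consensus}]
This is \eqref{eq:diam} with $w=x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flocking}]
The bound on $V_{\max}$ is \eqref{eq:diam} with $w=v$. Since $\dot x=v$,
\[
X_{\max}(t)\le X_{\max}(0)+\int_0^tV_{\max}(r)\,dr\le X_{\max}(0)+\frac{2C}{\gamma}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The four convergence theorems of \cite{PW} follow from adding two inequalities: \eqref{eq:E} dissipates the history, and \eqref{eq:z} dissipates the present state. The only properties of the instantaneous weights used in these inequalities are symmetry, nonnegativity and boundedness.

The argument does rely on symmetric kernels and on the condition $\mu_{ik}'\le-\delta\mu_{ik}$. It does not treat directed networks, or pair-dependent kernels that are merely controlled by a decaying exponential, as the scalar kernel is in \cite{CDP}.

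\end{document}
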